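# Description Size and the Synthesis of Inductive Expertise

Claude

*Autonomous unpublished manuscript*

A synthesizer converts the description of an inductive inference problem into a machine that solves it. Suppose that it must accept every description of the problems assigned to it, and that the description language is *rich*, a closure condition met by r.e. lists of possibly partial programs and by formulas of arithmetic. We prove that the synthesizer can then be replaced by one that sees only an upper bound on the size of the description. This holds for identification in the limit of r.e. languages or total recursive functions, with or without consistency, and for functions also with reliability or incomplete text. For plain identification we deduce that one rich language is at least as useful to synthesizers as another exactly when it is at least as verbose, up to a limit recursive change of scale. We also find the arithmetical level at which lists of grammars cease to convey more than their size, and we show that the main result fails for memory-limited learners of infinite languages.

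*Contents.* 1. Preliminaries. 2. Rich description functions. 3. Synthesis from size alone. 4. The value of a size bound. 5. Comparing description functions. 6. The threshold of opacity. 7. Memory limitation. 8. Concluding remarks.

Osherson, Stob, and Weinstein (1988; henceforth SIE) asked when learning machines can be built automatically from problem descriptions. They exhibited several sets of descriptions for which this is impossible, and closed by proposing that description languages be classified by their aptness for communicating with synthesizers. Later work has settled many further cases (Kapur and Bilardi, 1992; Baliga, Case, and Jain, 1999; Stephan and Terwijn, 1999; Zilles, 2001; see also Jantke, 1979).

Here we ask what a description communicates at all. We consider an arbitrary family of problems, with no assumption of effectiveness, and let the user submit any description of any of its members. For rich description languages, among them the principal one of SIE, we prove two results.

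— Synthesis is possible if and only if one can compute, from each number $b$, a single machine that solves all problems in the family having a description of size at most $b$. Consistency may be required on both sides, and so may reliability and tolerance of incomplete text in the case of functions (Proposition 3A).

— For plain identification, $\mathbf D$ is at least as apt as $\mathbf D'$ if and only if the size of a problem under $\mathbf D'$ is bounded by a limit recursive function of its size under $\mathbf D$ (Proposition 5A).

The closest earlier result is that of Hoyrup and Rojas (2017). They show that, for semideciding properties of an object and for certain related tasks, a program is worth as much as observation of the object together with a bound on its complexity. In Proposition 3A the task is to construct a machine, and observation is dispensed with as well: the description is neither read nor run. Bounds on the size of a program for the *target* were studied as an aid to learning by Freivalds and Wiehagen (1979) and by Jain and Sharma (1993). Our bounds concern the problem, whose members may need arbitrarily large programs.

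## 1. Preliminaries

Notation follows SIE, and recursion-theoretic background may be found in Rogers (1967).

Fix an acceptable indexing $\phi_0,\phi_1,\ldots$ with domains $W_0,W_1,\ldots$. The $e$th set r.e. in $A$ is $W_e^A$. A total function is *limit recursive* if it is recursive in $0'$. We write $\mathrm{RE}_+$ for the nonempty r.e. sets, $\mathrm{RE}_\infty$ for the infinite ones, and $\mathrm{RE}_{\rm svt}$ for the graphs $\{\langle x,f(x)\rangle\mid x\in N\}$ of total recursive functions. Functions are not distinguished from their graphs. These three collections are the *universes*, and $\mathbf U$ always denotes one of them.

A *text* for a nonempty set $E$ is an infinite sequence with range $E$. The initial segment of length $n$ of a text $t$ is $t[n]$. For a finite sequence $\sigma$ we write $\mathrm{rng}(\sigma)$ and $\mathrm{lh}(\sigma)$ for its range and length, and $\wedge$ denotes concatenation. We say that $\sigma$ is *over* $E$ if $\mathrm{rng}(\sigma)\subseteq E$.

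A *machine* is a partial recursive function on finite sequences. Machine $\theta$ *converges on $t$ to $j$* if $\theta(t[n])$ is defined for all $n$ and equals $j$ for almost all $n$. It *identifies* $L$ if it converges on each text for $L$ to an index for $L$. It identifies a collection if it identifies each member.

DEFINITION 1A. A *problem* is a nonempty $\mathbf C\subseteq\mathbf U$. A *specification* is any selection from the following requirements on a machine $\theta$, the last two being available only when $\mathbf U=\mathrm{RE}_{\rm svt}$.

(i) *Consistency:* $\theta$ is total and $\mathrm{rng}(\sigma)\subseteq W_{\theta(\sigma)}$ for all $\sigma$.

(ii) *Reliability:* $\theta$ is total, and whenever it converges on a text for some $L\in\mathrm{RE}_{\rm svt}$, the limit is an index for $L$.

(iii) *Incomplete text:* for all $L\in\mathbf C$ and $x\in N$, $\theta$ converges on each text for $L-\{x\}$ to an index for $L$.

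Relative to a specification, $\theta$ *solves* $\mathbf C$ if it identifies $\mathbf C$ and meets the selected requirements. The empty selection is the *plain* specification.

These requirements are the ones in Sections 7, 8, and 10 of SIE. To handle them together we use a form of the locking sequences of Blum and Blum (1975) that suits partial machines.

DEFINITION 1B. The pair $(\sigma,j)$ is an *anchor* of $\theta$ on $E$ if $\sigma$ is over $E$ and there is no $\tau$ over $E$ for which $\theta(\sigma\wedge\tau)$ is defined and different from $j$. We call $\theta$ *sound* on $(E,L)$ if $W_j=L$ for each of its anchors $(\sigma,j)$ on $E$. If it is sound on $(E,L)$ and has an anchor on $E$, then $\theta$ *settles* $(E,L)$.

LEMMA 1A. (i) *If $E\neq\varnothing$ and $\theta$ converges on each text for $E$ to an index for $L$, then $\theta$ settles $(E,L)$.*

(ii) *The relations "$\phi_m$ is sound on $(W_x,W_y)$" and "$\phi_m$ settles $(W_x,W_y)$" are recursive in $0''$.*

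*Proof.* (i) The machine is defined on all sequences over $E$. If it had no anchor, every such sequence would have an extension over $E$ that changes the conjecture. Alternating these extensions with the members of $E$ would give a text on which $\theta$ does not converge. If $(\sigma,j)$ is an anchor, then $\theta$ converges to $j$ on any text for $E$ that begins with $\sigma$, so $W_j=L$.

(ii) Being an anchor is the conjunction of a $\Sigma_1$ and a $\Pi_1$ condition. Hence existence of an anchor is $\Sigma_2$ and soundness is $\Pi_2$. ∎

We shall also use *limit search*. Suppose a condition on $n$ has the form $\exists u\,\forall v\,R(n,u,v)$, with $R$ recursive in the input texts. A total machine can then converge to some $n$ satisfying the condition whenever there is one. It conjectures the first component of the least pair $\langle n,u\rangle$ not yet refuted.

## 2. Rich Description Functions

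DEFINITION 2A. A *description function over* $\mathbf U$ is a map $\mathbf D$ from $N$ to subsets of $\mathbf U$. For a problem $\mathbf C$, $\mathrm{size}_{\mathbf D}(\mathbf C)$ is the least $i$ with $\mathbf D(i)=\mathbf C$, or $\infty$ if there is none. A *synthesizer* is a partial recursive function $S(i,\sigma)$. We write $S_i$ for the machine $\lambda\sigma\cdot S(i,\sigma)$.

Measuring size in bits would affect none of the results.

DEFINITION 2B. Fix a specification, and let $\mathcal P$ be any family of problems.

(i) $\mathcal P$ is *performable on* $\mathbf D$ if there is a synthesizer $S$ such that $S_i$ solves $\mathbf D(i)$ whenever $\mathbf D(i)\in\mathcal P$.

(ii) $\mathcal P$ is *performable from size on* $\mathbf D$ if there is a synthesizer $T$ such that, for every $b$, $T_b$ solves each $\mathbf C\in\mathcal P$ with $\mathrm{size}_{\mathbf D}(\mathbf C)\le b$.

Clause (i) is performability, in the sense of SIE, of the set $\{i\mid\mathbf D(i)\in\mathcal P\}$. Clause (ii) implies (i), with $S=T$.

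The next definition says that a language can describe whatever can be enumerated from its own problems with the help of $0''$.

DEFINITION 2C. A description function $\mathbf D$ over $\mathbf U$ is *rich* if there are sets $A_0,A_1,\ldots$ such that:

(R1) $0''$ is recursive in $A_b$, and $\{(i,j)\mid i\le b\text{ and }W_j\in\mathbf D(i)\}$ is r.e. in $A_b$, both uniformly in $b$;

(R2) for some total recursive $g$ and all $b,e$,
$$\mathbf D(g(b,e))=\{W_j\in\mathbf U\mid j\in W_e^{A_b}\}.$$

Although the definition mentions oracles, ordinary lists of programs satisfy it.

DEFINITION 2D. Let $\Gamma$ be $\Sigma_n$ or $\Pi_n$ with $n\ge1$, and let $\Gamma_0,\Gamma_1,\ldots$ be the standard enumeration of the $\Gamma$ sets. Put
$$[i]^\Gamma_{\mathbf U}=\{W_j\in\mathbf U\mid j\in\Gamma_i\}.$$
For $\Gamma=\Sigma_1$, with $\Gamma_i=W_i$, we write $[i]_{\rm svt}$, $[i]_\infty$, or $[i]_+$ according to the universe.

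Thus $[\cdot]_{\rm svt}$ is the function studied in Sections 4–10 of SIE. Apart from the empty language, which has no texts, their $[\cdot]$ and $[\cdot]_c$ are the cases $\Sigma_1$ and $\Pi_1$ over $\mathrm{RE}_+$.

PROPOSITION 2A. *The following are rich:*

(i) $[\cdot]^\Gamma_{\mathbf U}$ *for $\Gamma\in\{\Sigma_1,\Pi_1,\Sigma_2\}$ and $\mathbf U\in\{\mathrm{RE}_{\rm svt},\mathrm{RE}_\infty\}$;*

(ii) $[\cdot]^\Gamma_{\mathbf U}$ *for $\Gamma\in\{\Pi_n,\Sigma_{n+1}\}$, $n\ge2$, and any universe;*

(iii) *the function sending $i$ to the collection of $W_j\in\mathbf U$ such that $j$ satisfies the $i$th first-order formula of arithmetic in one free variable.*

*Proof.* The relations $W_j=W_k$ and $W_j\in\mathbf U$ are recursive in $0''$. This gives (R1) for each choice of oracles below.

(i) Let $A_b=0''$. There is a total recursive $p$ such that $j\in W_e^{0''}$ iff $W_{p(e,j,w)}$ is infinite for some $w$. The set
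$$\{x\in W_j\mid \mathrm{card}(W_{p(e,j,w)})>x\}$$
equals $W_j$ if $W_{p(e,j,w)}$ is infinite. Otherwise it is finite and lies outside $\mathbf U$. List indices for these sets as $j,w$ vary, padding them so that the list increases. The list is recursive uniformly in $e$, and it gives (R2).

(ii) Let $A_b=0^{(n)}$. Write "$j\in W_e^{A_b}$" as $\exists w\,P(e,j,w)$ with $P$ in $\Pi_n$. If pad is a one–one recursive padding function, then $\{\mathrm{pad}(j,w)\mid P(e,j,w)\}$ is $\Pi_n$ uniformly in $e$, and it gives (R2).

(iii) Let $A_b=0^{(n)}$, where $n\ge2$ is computed from $b$ so as to bound the number of quantifiers in formulas $0,\ldots,b$. A formula defining $W_e^{A_b}$ can be written down from $b$ and $e$. ∎

## 3. Synthesis from Size Alone

The main result is the converse of the implication noted after Definition 2B.

PROPOSITION 3A. *Let $\mathbf D$ be rich, and fix any specification of Definition 1A. A family of problems is performable on $\mathbf D$ if and only if it is performable from size on $\mathbf D$. For the plain specification, the synthesizer that works from size may be taken total.*

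The proof manufactures descriptions that watch the machines synthesized from them. If such a machine fails on one of $\mathbf D(0),\ldots,\mathbf D(b)$, its description turns into a description of that problem. This can happen only for problems outside the family. We cannot tell which those are, so we allow each problem to spoil just one description. The unspoiled descriptions then outvote the others.

DEFINITION 3A. A *test* is a relation "$m$ passes on $L$," between numbers and members of $\mathbf U$, such that $\{(m,j)\mid W_j\in\mathbf U\text{ and }m\text{ does not pass on }W_j\}$ is r.e. in $0''$. We say that $m$ passes on a collection if it passes on every member.

LEMMA 3A. *Let $\mathbf D$ be rich, and let a test and a family $\mathcal P$ be given. Suppose that $p$ is total recursive and that $p(i)$ passes on $\mathbf D(i)$ whenever $\mathbf D(i)\in\mathcal P$. Then there is a total recursive $e$ such that, for each $b$ and all but at most $b+1$ values of $k$, $p(e(b,k))$ passes on every $\mathbf C\in\mathcal P$ with $\mathrm{size}_{\mathbf D}(\mathbf C)\le b$.*

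*Proof.* Given $z$ and $b$, call $(i,k)$ a *complaint* if $i\le b$, $\phi_z(\langle b,k\rangle)$ is defined, and $p(\phi_z(\langle b,k\rangle))$ fails to pass on some member of $\mathbf D(i)$. By (R1), the complaints are r.e. in $A_b$, uniformly in $z$ and $b$.

Enumerate the complaints, and build a matching between *candidates* $i\le b$ and *copies* $k\in N$. When $(i,k)$ appears, match candidate $i$ with copy $k$ unless one of the two is already matched. At most $b+1$ copies are ever matched.

Let $V(z,b,k)$ be $\{j\mid W_j\in\mathbf D(i)\}$ if copy $k$ is matched with candidate $i$, and empty if copy $k$ is never matched. This set is r.e. in $A_b$, uniformly in $z,b,k$. By (R2) there is a total recursive $f$ such that
$$\mathbf D(f(z,b,k))=\mathbf D(i)\quad\text{whenever copy }k\text{ is matched with candidate }i.$$
By the recursion theorem, fix $z$ with $\phi_z(\langle b,k\rangle)=f(z,b,k)$ for all $b,k$. Call this value $e(b,k)$.

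Suppose that candidate $i$ is matched with copy $k$. Then $e(b,k)$ describes $\mathbf D(i)$, and $p(e(b,k))$ does not pass on $\mathbf D(i)$. The hypothesis on $p$ gives $\mathbf D(i)\notin\mathcal P$. Hence every candidate $i$ with $\mathbf D(i)\in\mathcal P$ remains unmatched.

Take such an $i$, and any copy $k$ that is never matched. If $(i,k)$ were a complaint, the two would have been matched when it appeared. So $p(e(b,k))$ passes on $\mathbf D(i)$. ∎

We apply the lemma to the following test.

DEFINITION 3B. Under the *standard test* for a specification, $m$ passes on $L$ if:

(a) $\phi_m$ settles $(L,L)$;

(b) if incomplete text is selected, $\phi_m$ settles $(L-\{x\},L)$ for all $x$;

(c) if reliability is selected, $\phi_m$ is sound on $(L',L')$ for all $L'\in\mathrm{RE}_{\rm svt}$;

(d) if consistency is selected, $\phi_m$ is consistent.

This is a test, by Lemma 1A(ii) and because consistency is $\Pi_2$. Moreover, if $\phi_m$ solves $\mathbf C$, then $m$ passes on $\mathbf C$. Clauses (a) and (b) follow from Lemma 1A(i). For (c), a total machine with anchor $(\sigma,j)$ on $L'$ converges to $j$ on some text for $L'$, so reliability gives $W_j=L'$.

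The second lemma combines the search for locking sequences (Blum and Blum, 1975; Fulk, 1990) with voting among machines (compare Osherson, Stob, and Weinstein, 1986; Pitt and Smith, 1988).

LEMMA 3B. *From $r$ and $m_0,\ldots,m_{4r}$ one can compute a machine $\theta$ that solves every problem on which all but at most $r$ of the $m_k$ pass the standard test. If consistency is not selected, $\theta$ is always total.*

*Proof.* A *ballot* consists of a set $K\subseteq\{0,\ldots,4r\}$ of size $3r+1$ and a pair $(\sigma_k,j_k)$ for each $k\in K$. Number the ballots effectively. The *verdict* of a ballot is the set of numbers that lie in $W_{j_k}$ for at least $r+1$ values of $k\in K$.

A ballot is *valid on* $E$ if each $(\sigma_k,j_k)$ is an anchor of $\phi_{m_k}$ on $E$. It is *plausible at* $\sigma$ if, for each $k\in K$:

— $\sigma_k$ is over $\mathrm{rng}(\sigma)$; and

— there is no $\tau$ over $\mathrm{rng}(\sigma)$, of length at most $\mathrm{lh}(\sigma)$, such that $\phi_{m_k}(\sigma_k\wedge\tau)$ halts within $\mathrm{lh}(\sigma)$ steps with a value other than $j_k$.

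Plausibility is decidable. Along a text for $E$, a valid ballot is plausible almost always, and an invalid one only finitely often.

By padding, choose one–one recursive functions $v,w$ with disjoint ranges such that $v(\beta)$ is an index for the verdict of $\beta$ and $w(\sigma)$ is an index for $\mathrm{rng}(\sigma)$. On input $\sigma$, machine $\theta$ finds the least ballot $\beta\le\mathrm{lh}(\sigma)$ plausible at $\sigma$ and emits $v(\beta)$. If there is none, it emits $w(\sigma)$.

If consistency is selected, one check precedes the emission of $v(\beta)$. The computations $\phi_{m_k}(\sigma_k\wedge\sigma)$, $k\in K$, are dovetailed until $2r+1$ of them have halted. If each of these returns its $j_k$, the output is $v(\beta)$. Otherwise it is $w(\sigma)$.

Let $\mathbf C$ be a problem as in the statement, and call $k$ *good* if $m_k$ passes on $\mathbf C$. There are at least $3r+1$ good $k$. Every ballot has at least $2r+1$ good members and at most $r$ others. Since $\mathbf C\ne\varnothing$, good members satisfy (c) and (d).

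*Consistency.* Suppose it is selected. Good machines are total, so the check terminates. If it succeeds, at least $r+1$ of the halted computations belong to good $k$, and for these $\mathrm{rng}(\sigma)\subseteq W_{j_k}$. Hence the verdict includes $\mathrm{rng}(\sigma)$, as does $W_{w(\sigma)}$. Note also that the check succeeds whenever $\beta$ is valid on a superset of $\mathrm{rng}(\sigma)$.

*Identification and incomplete text.* Let $L\in\mathbf C$. Let $E$ be $L$, or some $L-\{x\}$ if incomplete text is selected. Each good machine has an anchor on $E$, so some ballot is valid on $E$. On every text for $E$, $\theta$ converges to $v(\beta)$ for the least such $\beta$. The good members of $\beta$ have $W_{j_k}=L$. Thus each member of $L$ receives at least $2r+1$ votes and each nonmember at most $r$. The verdict is $L$.

*Reliability.* Suppose it is selected. We have seen that $\theta$ is total. If $\theta$ converges on a text for $L'\in\mathrm{RE}_{\rm svt}$, the choice of $v$ and $w$ shows that one ballot is emitted almost always. That ballot is valid on $L'$. By (c), its good members have $W_{j_k}=L'$, so its verdict is $L'$. ∎

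*Proof of Proposition 3A.* Let $S$ perform $\mathcal P$ on $\mathbf D$, and let $p$ be total recursive with $\phi_{p(i)}=S_i$. Apply Lemma 3A with the standard test. Let $T_b$ be the machine given by Lemma 3B for $r=b+1$ and $m_k=p(e(b,k))$. It solves every member of $\mathcal P$ of size at most $b$. The converse was noted after Definition 2B. ∎

COROLLARY 3A. *If a family is performable on a rich description function, then any finitely many of its members that have descriptions are solved by one machine, under the same specification.*

## 4. The Value of a Size Bound

For effectively listed families, even the size of a description is useless.

PROPOSITION 4A. *Let $\mathcal P=\{[i]_{\rm svt}\mid i\in Y\}$ be a nonempty family of problems, where $Y$ is r.e. in $0''$. For each specification, $\mathcal P$ is performable on $[\cdot]_{\rm svt}$ if and only if one machine solves $\bigcup\mathcal P$.*

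*Proof.* Sufficiency is clear. Let $S$ perform $\mathcal P$, with $\phi_{p(i)}=S_i$. Given $a$, the oracle $0''$ can search for $i\in Y$ such that $p(a)$ fails the standard test on $[i]_{\rm svt}$. By (R2) and the recursion theorem, there is an $a$ such that $[a]_{\rm svt}=[i]_{\rm svt}$ if $i$ is the first number found by this search. If a number were found, $S_a$ would fail to solve $[a]_{\rm svt}\in\mathcal P$. So $p(a)$ passes on $\bigcup\mathcal P$. Apply Lemma 3B with $r=0$. ∎

In particular, the one-element subproblems of a problem $\mathbf C=[i]_{\rm svt}$ form a performable family only if $\mathbf C$ itself is solvable. Since $\mathrm{RE}_{\rm svt}$ is not identifiable (Gold, 1967), this yields Proposition 4D of SIE. (Negative results for descriptions of finite and one-element problems are due to Jantke, 1979, and Zilles, 2001.)

For arbitrary families, the size bound cannot be removed from Proposition 3A. From here through Section 6 the specification is plain.

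PROPOSITION 4B. *For every description function $\mathbf D$ there is a family of one-element problems that is performable from size on $\mathbf D$ and whose union is not identifiable.*

We need a graded form of a familiar diagonal construction (compare Case and Smith, 1983, and Proposition 4D of SIE).

LEMMA 4A. *There are collections $\mathbf G_0\subseteq\mathbf G_1\subseteq\cdots\subseteq\mathrm{RE}_{\rm svt}$, a synthesizer $H$ such that $H_b$ identifies $\mathbf G_b$, and uniformly partial recursive functions $d_m$, such that for each $m$ one of the following holds.*

(a) *$d_m$ is total, belongs to $\mathbf G_0$, and is not identified by $\phi_m$.*

(b) *$d_m$ is not total. There are a number $s(m)$ and a string $\gamma_m$ such that the functions $f_{m,x}$ $(x\in N)$, with value sequences $\gamma_m\wedge x\wedge0\wedge0\wedge\cdots$, all belong to $\mathbf G_{s(m)}$, and $\phi_m$ identifies none of them.*

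*As functions of $m$, both $s(m)$ and $\gamma_m$ are partial recursive in $0'$.*

*Proof.* A string $y_0,\ldots,y_l$ is presented to machines as $\langle0,y_0\rangle,\ldots,\langle l,y_l\rangle$. Construction $m$ starts with the one-term string $\delta_0=m$.

*Stage $s$.* Compute $\phi_m(\delta_s)$. Then search for an extension of $\delta_s$ on which $\phi_m$ has a different value, and call it $\delta_{s+1}$.

Let $d_m$ be the union of the strings constructed. Let $\mathbf G_b$ consist of all total $d_m$, together with all eventually zero functions $f$ such that construction $f(0)$ is stuck at a stage $s\le b$.

Machine $H_b$ conjectures 0 until a datum $\langle0,m\rangle$ appears. Thereafter, on input $\sigma$, it runs construction $m$ for $\mathrm{lh}(\sigma)$ steps. If stage $b$ has ended, it conjectures a fixed index for $d_m$. Otherwise it conjectures the function that has the nonzero values seen so far and is zero elsewhere, using an index that depends only on those data. Let $f\in\mathbf G_b$ with $f(0)=m$. If stage $b$ ends, then $f=d_m$. If it does not, then $f$ is eventually zero. In both cases $H_b$ identifies $f$.

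If every stage ends, then $\phi_m$ fails to converge on a text for $d_m$, and (a) holds.

Otherwise let $s=s(m)$ be the stage that never ends. Any total extension of $\delta_s$ identified by $\phi_m$ must have index $\phi_m(\delta_s)$. Put $\gamma_m=\delta_s\wedge1$ if $\phi_m(\delta_s)$ is defined and $\langle\mathrm{lh}(\delta_s),0\rangle\in W_{\phi_m(\delta_s)}$. Put $\gamma_m=\delta_s\wedge0$ otherwise. Then $\phi_m$ identifies no extension of $\gamma_m$, and (b) holds. The oracle $0'$ finds $s(m)$ and $\gamma_m$. ∎

DEFINITION 4A. $\mathcal G(\mathbf D)$ is the family of problems $\mathbf C$ such that $\mathbf C\subseteq\mathbf G_b$ for some $b\le\mathrm{size}_{\mathbf D}(\mathbf C)$.

Since the $\mathbf G_b$ increase, $H$ performs $\mathcal G(\mathbf D)$ from size on $\mathbf D$.

*Proof of Proposition 4B.* Take the one-element members of $\mathcal G(\mathbf D)$, and let $m$ be given. In case (a), $\{d_m\}$ is among them. In case (b), only finitely many problems have size below $s(m)$, so $\{f_{m,x}\}$ is among them for some $x$. In neither case does $\phi_m$ identify their union. ∎

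## 5. Comparing Description Functions

We turn to the classification proposed in SIE. Let $\mathcal K$ be the class of all problems, of finite problems, or of one-element problems. The last two choices allow comparison on problems that every rich description function can describe.

DEFINITION 5A. $\mathbf D$ is *at least as apt as* $\mathbf D'$ *on* $\mathcal K$ if every family $\mathcal P\subseteq\mathcal K$ performable on $\mathbf D'$ is performable on $\mathbf D$.

PROPOSITION 5A. *Let $\mathbf D$ and $\mathbf D'$ be rich description functions over the same universe. For the plain specification, the following are equivalent.*

(i) *$\mathbf D$ is at least as apt as $\mathbf D'$ on $\mathcal K$.*

(ii) *There is a limit recursive $h$ such that, for every $\mathbf C\in\mathcal K$ in the range of $\mathbf D$,*
$$\mathrm{size}_{\mathbf D'}(\mathbf C)\le h(\mathrm{size}_{\mathbf D}(\mathbf C)).$$

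*Proof.* Assume (ii). We may take $h$ nondecreasing and write $h(i)=\lim_n h(i,n)$ with a total recursive approximation. If $\mathcal P\subseteq\mathcal K$ is performable on $\mathbf D'$, Proposition 3A gives a total $T$ that performs it from size on $\mathbf D'$. Put
$$S(i,\sigma)=T(h(i,\mathrm{lh}(\sigma)),\sigma).$$
If $\mathbf D(i)\in\mathcal P$, then its size under $\mathbf D'$ is at most $h(i)$. On every text $S_i$ eventually agrees with $T_{h(i)}$, so it identifies $\mathbf D(i)$.

Now assume (i). The family $\mathcal P=\mathcal G(\mathbf D')\cap\mathcal K$ is performable on $\mathbf D'$, hence on $\mathbf D$. By Proposition 3A there is a total recursive $p$ such that

(1) $\phi_{p(a)}$ identifies every $\mathbf C\in\mathcal P$ with $\mathrm{size}_{\mathbf D}(\mathbf C)\le a$.

When $m$ falls under case (b) of Lemma 4A, encode each $\mathbf C\subseteq\mathbf U$ as
$$\mathbf C^m=\{f_{m,x}\mid x\text{ is the least index of some member of }\mathbf C\}.$$
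This collection has the same cardinality as $\mathbf C$.

Given $z,n$ and the oracle $A_n$ for $\mathbf D$, one can attempt to compute $m=p(\phi_z(n))$. One can then enumerate an index for $d_m$ if that function is total. In case (b) one can enumerate indices for the members of $\mathbf D(i)^m$, for any $i\le n$. So (R2) gives total recursive $q,q'$ such that, whenever $\phi_z(n)$ is defined:

— in case (a), $\mathbf D(q'(z,n))=\{d_m\}$;

— in case (b), $\mathbf D(q(z,n,i))=\mathbf D(i)^m$ for all $i\le n$.

By the recursion theorem, fix $z$ such that for all $n$,
$$\phi_z(n)=\max\{q'(z,n),\,q(z,n,0),\ldots,q(z,n,n)\}.$$
Write $a_n=\phi_z(n)$ and $m_n=p(a_n)$.

Case (a) cannot hold for $m_n$. If it did, $\{d_{m_n}\}$ would be a member of $\mathcal P$, of size at most $a_n$ under $\mathbf D$, that $\phi_{m_n}$ does not identify. This contradicts (1). Hence $n\mapsto s(m_n)$ is total and limit recursive.

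Let $\mathbf C\in\mathcal K$ have size $n$ under $\mathbf D$, and put $m=m_n$. Then $\mathbf C^m\in\mathcal K$, its size under $\mathbf D$ is at most $a_n$, and $\phi_m$ does not identify it. By (1), $\mathbf C^m\notin\mathcal G(\mathbf D')$. But $\mathbf C^m\subseteq\mathbf G_{s(m)}$, so Definition 4A forces

(2) $\mathrm{size}_{\mathbf D'}(\mathbf C^m)<s(m)$.

It remains to decode. By (R1) and (R2) for $\mathbf D'$, there is a total recursive $u$ with
$$\mathbf D'(u(n,i))=\{W_x\in\mathbf U\mid f_{m_n,x}\in\mathbf D'(i)\}.$$
If $i$ describes $\mathbf C^m$ under $\mathbf D'$, then $u(n,i)$ describes $\mathbf C$. By (2), the limit recursive function
$$h(n)=\max\{u(n,i)\mid i\le s(m_n)\}$$
satisfies (ii). ∎

COROLLARY 5A. *On each $\mathcal K$, $[\cdot]_{\rm svt}$ is at least as apt as every rich description function over $\mathrm{RE}_{\rm svt}$.*

*Proof.* By (R2), r.e. lists translate recursively into any such description function. This gives a recursive $h$. ∎

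COROLLARY 5B. *For $n\ge3$, $[\cdot]^{\Sigma_n}_{\mathbf U}$ is at least as apt as $[\cdot]^{\Sigma_{n+1}}_{\mathbf U}$. The converse fails even on one-element problems.*

*Proof.* Recursive translation gives the first claim. For the second, let $h$ be nondecreasing and limit recursive. Given $a$, the oracle $0^{(n)}$ can decide which of the collections $[i]^{\Sigma_n}_{\mathbf U}$, $i\le h(a)$, are nonempty. It can choose a member of each of these and find a constant function $f$ different from all the choices. The list containing just an index for $f$ is $\Sigma_{n+1}$, uniformly in $a$. By the recursion theorem we may take $a$ to be an index of that list. Then $\{f\}$ has size at most $a$ at level $n+1$, and size greater than $h(a)$ at level $n$. Apply Proposition 5A. ∎

(For one-element problems, compare Baliga and Case, 1994, on learners supplied with higher-order programs.)

## 6. The Threshold of Opacity

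DEFINITION 6A. $\mathbf D$ is *opaque* if, for the plain specification, every family performable on $\mathbf D$ is performable from size on $\mathbf D$.

The next result decides opacity for every description function of Definition 2D.

PROPOSITION 6A. *$[\cdot]^\Gamma_{\mathbf U}$ fails to be opaque exactly when $\mathbf U=\mathrm{RE}_+$ and $\Gamma\in\{\Sigma_1,\Pi_1,\Sigma_2\}$.*

*Proof.* All other cases are opaque by Propositions 2A and 3A. In the three remaining cases, let $\mathcal P$ consist of all problems included in $\mathrm{RE}_{\rm svt}$.

To perform $\mathcal P$ on description $i$, use limit search to find $j\in\Gamma_i$ such that $W_j\ne\varnothing$ and no argument receives different values in $W_j$ and in the text. This condition is $\Sigma_2$ in the text. If $i$ describes a member of $\mathcal P$, every such $W_j$ is a total function, and so equals the target.

Suppose that $\mathcal P$ were performed from size by the machines $\phi_{p(b)}$, with $p$ total recursive. Let $i_0$ describe the eventually zero functions. From $z$ compute a description $i(z)$ of a one-entry list whose entry enumerates the graph of $d_{p(\phi_z(0))}$. By the recursion theorem, choose $z$ with $\phi_z(0)=\max\{i_0,i(z)\}$, and call this number $b$.

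The machine $\phi_{p(b)}$ identifies all eventually zero functions, so case (a) of Lemma 4A holds for $p(b)$. Then $\{d_{p(b)}\}$ is a member of $\mathcal P$ of size at most $b$ that this machine does not identify, a contradiction. ∎

For r.e. lists of grammars, the additional information is exactly what can be had by running the grammars.

DEFINITION 6B. Let $R_i$ be the set of $\langle n,x\rangle$ such that the standard enumeration of $W_i$ has an $n$th member $j$ and $x\in W_j$. Its $n$th *row* is $\{x\mid\langle n,x\rangle\in R_i\}$.

A family $\mathcal P$ is *performable by observation and size* if some algorithm behaves as follows whenever $[i]_+\in\mathcal P$. Given any $b\ge i$, any text for $R_i$, and any text for an $L\in[i]_+$, it converges to the number of a row of $R_i$ that equals $L$.

PROPOSITION 6B. *For the plain specification, a family is performable on $[\cdot]_+$ if and only if it is performable by observation and size.*

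*Proof.* Given $i$, a synthesizer can supply the bound $i$ and a text for $R_i$, and can convert row numbers into indices. This proves sufficiency.

Conversely, let $S$ perform $\mathcal P$. Let $i,b,L$ be as in the definition, and let $r,t$ be texts for $R_i,L$. Let $Q(c,n)$ say that row $n$ of $R_c$ is nonempty and that some pair is an anchor of $S_c$ both on that row and on $\mathrm{rng}(t)$. This is $\Sigma_2$ in $t$.

If $R_c=R_i$, then $[c]_+=[i]_+$, so $S_c$ identifies $L$ and every nonempty row. For such $c$, Lemma 1A(i) shows that $Q(c,n)$ holds exactly when row $n$ equals $L$. Since $i\le b$, row $n$ of $R_i$ equals $L$ if and only if
$$(\forall c\le b)\ [\,R_c\ne\mathrm{rng}(r)\ \text{ or }\ Q(c,n)\,].$$
This condition is $\Sigma_2$ in $r$ and $t$, uniformly in $b$. Limit search finds $n$. ∎

Quantifying over all programs below a bound, as in the last step, is a device of Hoyrup and Rojas (2017).

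## 7. Memory Limitation

A machine is *memory-limited* if $\theta(\sigma\wedge x)$ depends only on $\theta(\sigma)$ and $x$ (Wexler and Culicover, 1980; SIE, Section 9). Proposition 3A does not extend to this requirement, and neither does Corollary 3A.

PROPOSITION 7A. *There are problems $\mathbf C,\mathbf C'$ in the range of the rich description function $[\cdot]_\infty$ such that*

(i) *$\{\mathbf C,\mathbf C'\}$ is performable on $[\cdot]_\infty$ by a synthesizer all of whose machines are memory-limited; but*

(ii) *no memory-limited machine identifies $\mathbf C\cup\mathbf C'$.*

*Proof.* Code the finite binary strings and markers $c_0,c_1,\ldots$ as distinct numbers. Let $B$ be the set of strings. Let $\pi_0,\pi_1,\ldots$ list the eventually zero binary sequences effectively and without repetition. Put
$$B_n=B\cup\{c_n\},\qquad K_{n,d}=\{c_n\}\cup\{w\in B\mid |w|<n\text{ or }w\text{ is not a prefix of }\pi_d\}.$$
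Let $\mathbf C=\{B,B_0,B_1,\ldots\}$ and $\mathbf C'=\{K_{n,d}\mid n,d\in N\}$.

For (i), the relation $B\in[i]_\infty$ is $\Sigma_3$. So there are uniformly recursive sets $V_{i,z}$ such that it holds exactly when some $V_{i,z}$ is infinite.

The machine for $i$ conjectures $B$ until a marker $c_n$ arrives. From then on its state is $(n,R)$, where $R$ is a finite set of strings, initially empty. The state is stored in the conjecture by padding. Say that $R$ *covers* if every infinite binary sequence has a prefix in $R$, which is decidable.

— If $R$ covers, the machine conjectures $B_n$ and never changes state again.

— Otherwise it conjectures $K_{n,d(R)}$, where $d(R)$ is the least $d$ such that $\pi_d$ has no prefix in $R$. An incoming string $w$ with $|w|\ge n$ is added to $R$ if it is a prefix of $\pi_{d(R)}$, or if $|w|\in V_{i,z}$ for some $z\le d(R)$. All other data are ignored.

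This machine is memory-limited, and $d(R)$ never decreases.

Suppose $[i]_\infty=\mathbf C'$, so that all $V_{i,z}$ are finite. On a text for $K_{n,d}$, no prefix of $\pi_d$ enters $R$, and so $d(R)\le d$. The value cannot stay at any $d'<d$, since $K_{n,d}$ contains infinitely many prefixes of $\pi_{d'}$. Once it reaches $d$, only finitely many more strings can be added. Hence the machine identifies $K_{n,d}$.

Suppose $[i]_\infty=\mathbf C$, and let $V_{i,z}$ be infinite. The machine identifies $B$. Assume that on some text for $B_n$ the set $R$ never covers. Prefixes of each $\pi_d$ keep arriving, so at some point $d(R)\ge z$. Choose $\ell\in V_{i,z}$, $\ell\ge n$, such that no string of length $\ell$ has yet appeared. All strings of that length are subsequently added, and then $R$ covers. This contradiction shows that the machine identifies $B_n$.

For (ii), suppose that a memory-limited $\theta$ identifies $\mathbf C\cup\mathbf C'$. Say that $\rho$ *locks* $L$ if $(\rho,\theta(\rho))$ is an anchor of $\theta$ on $L$. By the argument for Lemma 1A(i), every sequence over an identified language extends to one that locks it, and the conjecture there is correct.

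Let $\sigma$ lock $B$, and let $n$ exceed the lengths of the strings in $\sigma$. Put $d_0=0$, and extend $\sigma\wedge c_n$ to a sequence $\rho_0$ that locks $K_{n,d_0}$.

Given $\rho_k$, choose $\ell_k$ greater than all earlier $\ell$'s and all lengths of strings in $\rho_k$. Obtain $\pi_{d_{k+1}}$ from $\pi_{d_k}$ by changing the bit at position $\ell_k$, counting from 0. Then $\rho_k$ is over $K_{n,d_{k+1}}$. Extend it to a sequence $\rho_{k+1}$ that locks this language. The extension is proper, because the two languages differ. No string longer than $\ell_k$ is a prefix of both sequences, so every such string lies in $K_{n,d_k}\cup K_{n,d_{k+1}}$.

Make the following finite insertions in the infinite sequence $\bigcup_k\rho_k$.

— After $\sigma$, insert all strings of length at most $\ell_0$.

— After each $\rho_k$, insert all strings in $K_{n,d_k}$ of length at most $\ell_{k+1}$.

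Every string is inserted somewhere, so the result is a text for $B_n$. Each insertion is made where $\theta$ is locked on a language containing the inserted data. By memory limitation and induction, the insertions leave all subsequent conjectures unchanged. Thus for every $k$, $\theta$ conjectures $K_{n,d_k}\ne B_n$ at the point corresponding to the end of $\rho_k$. It does not identify $B_n$. ∎

## 8. Concluding Remarks

For rich description functions and plain identification, Propositions 3A and 5A give the classification sought in SIE. The size function, taken up to limit recursive bounds, is a complete invariant of aptness.

These results assume that every description of an admissible problem is admissible. The positive results of SIE on $[\cdot]_{\rm svt}$ restrict the form of the description, for example to finite lists or to lists of total programs. Proposition 3A shows that, for the specifications treated here, some restriction of this kind is necessary if a synthesizer is to gain more from such a description than its size.

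Several cases remain open. Proposition 7A concerns infinite languages, and we do not know whether Proposition 3A holds for memory limitation over $\mathrm{RE}_{\rm svt}$. We have also not decided it for text-efficiency or for behaviorally correct identification. In those cases the evident definition of failure is too complex to serve as a test in Lemma 3A.
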